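# INCOMPLETE LEARNING IN DYNAMIC ALLOCATION: DEPENDENT PRIORS, TIES AND THE EXACT EXPONENT

Claude

*Autonomous unpublished manuscript*

**Abstract:** The incomplete learning theorem of Brezzi and Lai is extended to dependent priors, for which the optimal rule need not be an index rule, and to actions with equal means. An optimal agent settles on a single action, and any action can be that one. For exponential families, the probability that she settles on a given action is shown to be \((1-\beta)^{\kappa+o(1)}\) as the discount factor \(\beta\) tends to 1. The exponent \(\kappa\) is an explicit function of the true parameters and does not depend on the prior.

**KEYWORDS:** Dependent priors, incomplete learning, Kullback–Leibler information, multi-armed bandits.

## 1. INTRODUCTION

An agent picks one of \(k\ge2\) actions in each period. Action \(a_j\) pays a random reward with distribution \(F_{\theta_j}\) and mean \(\mu(\theta_j)\), and the unknown vector \(\theta=(\theta_1,\dots,\theta_k)\in\Gamma^k\) has prior distribution \(\Pi\). With \(X_t\) the label of the action taken at time \(t\) and \(0<\beta<1\), she maximizes

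\[
\int E_\theta\Big\{\sum_{t=0}^\infty\beta^t\mu(\theta_{X_{t+1}})\Big\}\,d\Pi(\theta).\tag{1.1}
\]

If \(\Pi\) is a product measure, the solution is the index rule of Gittins and Jones (1974). Extending work of Rothschild (1974) and Banks and Sundaram (1992), Brezzi and Lai (2000, Theorem 2) proved that this rule uses only one action infinitely often, and that with positive probability this action is not the best. Their theorem requires independent priors and distinct means, and it does not say how large the probability is.

This paper addresses all three points. We allow every prior of the form

\[
d\Pi=g\,d\Pi^{(1)}\cdots d\Pi^{(k)},\qquad \sup g\le K\inf g,\tag{1.2}
\]

where \(K<\infty\) and \(g\) is merely measurable. When \(K>1\), an action known to be poor may be worth using for what it reveals about the others, so indices no longer describe optimal behavior. Section 2 gives bounds for the value function that take their place. Section 3 shows that every optimal rule settles on one action, even when means are tied, and that each action has a positive chance of being that one.

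Section 4 finds the exact exponent of this chance as \(\beta\uparrow1\). For example, take Bernoulli rewards with success probabilities \(1>p_1>\dots>p_k>0\), and any joint prior density bounded away from \(0\) and \(\infty\). Then the agent settles on \(a_j\) with probability

\[
(1-\beta)^{\kappa_j+o(1)},\qquad \kappa_j=\sum_{i<j}\frac{\log(1-p_i)}{\log(1-p_j)}.
\]

The closest earlier results are those of Fudenberg and He (2026a, 2026b) on patient Bayesian agents and of Fan and Glynn (2021), who found the same exponents in the regret tails of undiscounted rules. They are compared with ours at the end of Section 4.

## 2. BOUNDS FOR THE VALUE FUNCTION

Assume that \(F_u\), \(u\in\Gamma\), has a density \(f_u\) with respect to a fixed measure and that \(\int\mu^2d\Pi^{(j)}<\infty\). Put \(H=1/(1-\beta)\). Let \(Y_{j,1},Y_{j,2},\dots\) be the rewards of the successive uses of \(a_j\), defined whether or not these uses occur, and let \(\bar Y_{j,n}\) be the average of the first \(n\). Let \(N_t(j)\) count the uses of \(a_j\) up to time \(t\le\infty\), and let \(N_t=(N_t(1),\dots,N_t(k))\). We write \(\Theta\) for the parameter regarded as a random vector.

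Let \(\Pi^{(j)}_n\) be the posterior obtained from \(\Pi^{(j)}\) and \(Y_{j,1},\dots,Y_{j,n}\). For \(\mathbf n=(n_1,\dots,n_k)\), let \(\pi_{\mathbf n}\) be the posterior obtained from \(\Pi\) and the first \(n_j\) rewards of each \(a_j\). The agent's belief at time \(t\) is \(\pi_{N_t}\). By (1.2) and Bayes' formula,

\[
K^{-1}\le \frac{d\pi_{\mathbf n}}{d(\Pi^{(1)}_{n_1}\times\dots\times\Pi^{(k)}_{n_k})}\le K.\tag{2.1}
\]

The same bounds hold, relative to \(\Pi^{(j)}_{n_j}\), for the marginal distribution of \(\Theta_j\) and for its conditional distribution given the other coordinates.

For a belief \(\pi\) on \(\Gamma^k\), let \(V(\pi)\) be the maximum of (1.1) and let \(\mu_j(\pi)=\int\mu(u_j)\,d\pi(u)\). A rule is called *optimal* if each of its choices attains the maximum in the dynamic programming equation for \(V\). Ties may be broken in any nonanticipating way, including at random. Let \(D(u)=\max_j\mu(u_j)-\min_j\mu(u_j)\) and \(\|F-F'\|=\sup_A|F(A)-F'(A)|\).

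**THEOREM 1:** *If an optimal rule chooses \(a_i\) at the belief \(\pi\), then for every distribution \(F\),*

\[
\max_j\mu_j(\pi)\le(1-\beta)V(\pi)\le\mu_i(\pi)+\beta H\int D(u)\,\|F_{u_i}-F\|\,d\pi(u).
\]

PROOF: The first inequality holds because one action may be used forever. For the second, let \(v_y(u)\) be the expected discounted reward, at the parameter \(u\), of the continuation rule that follows the observation \(y\). Then

\[
V(\pi)=\mu_i(\pi)+\beta\iint v_y(u)\,dF_{u_i}(y)\,d\pi(u).
\]

As \(y\) varies, \(v_y(u)\) stays in an interval of length \(HD(u)\). Replacing \(F_{u_i}\) by \(F\) therefore changes the inner integral by at most \(HD(u)\|F_{u_i}-F\|\). After this replacement the double integral is at most \(V(\pi)\), since it is the value of the rule that draws an artificial \(y\) from \(F\) and follows the corresponding continuation. ∎

We shall also use the Gittins index of a distribution \(Q\) on \(\Gamma\),

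\[
\nu(Q)=\sup_\tau\frac{\int\mu(u)E_u(\sum_{t<\tau}\beta^t)\,dQ(u)}{\int E_u(\sum_{t<\tau}\beta^t)\,dQ(u)},\tag{2.2}
\]

where \(1\le\tau\le\infty\) ranges over stopping times for the rewards of a single action. When \(K=1\), the optimal choices are exactly those with the largest \(\nu(\Pi^{(j)}_{N_t(j)})\) (Gittins and Jones (1974); Berry and Fristedt (1985), Chapter 6).

## 3. LIMITING ACTIONS OF OPTIMAL ALLOCATION RULES

Let \(\ell_\Gamma=\inf_{u\in\Gamma}\mu(u)\). Write \(\{J=j\}\) for the event that \(N_\infty(i)<\infty\) for all \(i\ne j\). Each of the following conditions is understood to hold for every \(u\in\Gamma\) and every \(j\).

(A1) Almost surely under \(P_u\), the integral \(\int\{(\mu(v)-\mu(u))^2+\|F_v-F_u\|^2\}\,d\Pi^{(j)}_n(v)\) is finite for all \(n\) and tends to 0.

(A2) There is a function \(\varphi_u\), with mean 0 and finite positive variance under \(F_u\), such that for \(S_{j,n}=\sum_{t\le n}\varphi_u(Y_{j,t})\), almost surely under \(P_u\),
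\[
\int|\mu(v)-\mu(u)-S_{j,n}/n|\,d\Pi^{(j)}_n(v)=O(n^{-1/2}),\qquad \inf_F\int\|F_v-F\|^2d\Pi^{(j)}_n(v)=O(n^{-1}).
\]

(A3) \(f_u(y)>0\) for all \(y\).

Condition (A1) is posterior consistency. Condition (A2), needed only for ties, says that the posterior concentrates at the usual rate. Section 4 verifies all three conditions for exponential families.

**THEOREM 2:** *Assume (1.2) and (A1). For every optimal rule and every \(\theta\in\Gamma^k\):*

*(i) If (A2) holds, or if the \(\mu(\theta_j)\) are distinct, then \(P_\theta\)-almost surely exactly one action is used infinitely often.*

*(ii) If (A3) holds, then \(P_\theta\{J=j\}>0\) for every \(j\) with \(\mu(\theta_j)>\ell_\Gamma\).*

The case of ties rests on the following lemma.

**LEMMA 1:** *Let \(W_r\), \(r\ge0\), be a random walk from 0 whose steps have mean 0 and variance \(\sigma^2\in(0,\infty)\). Let \(C\ge1\) and \(\gamma\ge C+4\sigma\). For an integer \(n\ge1\) and a real number \(S\), put*

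\[
A_\pm=\inf_{m\ge n}\frac{S+W_{m-n}\pm C\sqrt m}{m},\qquad s=\max\{n,(S^+/\gamma)^2\},\qquad h(a)=\frac{S^-}{n}+\frac a{\sqrt s}.
\]

*Then \(P\{A_-\ge-\gamma h(1)\}\ge3/4\). For each \(a\ge1\), \(P\{A_+<-h(a)/3\}\) is bounded away from 0, uniformly in \(S\) and in all large \(n\).*

PROOF: By the Hájek–Rényi inequality, with probability at least \(3/4\) we have \(|W_r|\le2\sigma(s+r)/\sqrt s\) for all \(r\). On this event \(|W_{m-n}|+C\sqrt m\) is at most \(\gamma m/\sqrt s\) if \(m\ge s\), and at most \(\gamma\sqrt s=S\) if \(n\le m<s\). This gives the first assertion.

For the second, take \(m=\lceil2s\rceil\le3s\), so that \(m-n\ge s\ge n\). By the central limit theorem, the event \(W_{m-n}<-(a+\gamma+2C)\sqrt s\) has probability bounded away from 0 for large \(n\). On it, \(S+W_{m-n}+C\sqrt m<-S^--a\sqrt s\). Divide by \(m\), and note that \(s=n\) if \(S<0\). ∎

PROOF OF THEOREM 2: By (2.1) and (A1), almost surely

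\[
\sup_{\mathbf n}\int D^2d\pi_{\mathbf n}<\infty,\qquad \int\{|\mu(u_j)-\mu(\theta_j)|+\|F_{u_j}-F_{\theta_j}\|^2\}\,d\pi_{\mathbf n}(u)\to0\tag{3.1}
\]

as \(n_j\to\infty\), uniformly in the other coordinates of \(\mathbf n\). Apply Theorem 1 with \(F=F_{\theta_i}\) and the Schwarz inequality. On \(\{N_\infty(i)=\infty\}\), along the times \(t\) with \(X_{t+1}=i\), we obtain

\[
\max_l\mu_l(\pi_{N_t})\to\mu(\theta_i),\qquad V(\pi_{N_t})\to H\mu(\theta_i).\tag{3.2}
\]

Hence all actions used infinitely often have the same mean. This proves (i) for distinct means.

Now assume (A2) and, say, \(\mu(\theta_1)=\mu(\theta_2)\). By (2.1) and (3.1), almost surely

\[
\sup_{\mathbf n:\,n_j\ge1}\sqrt{n_j}\,\Big\{\Big|\mu_j(\pi_{\mathbf n})-\mu(\theta_j)-\frac{S_{j,n_j}}{n_j}\Big|+\inf_F\int D\,\|F_{u_j}-F\|\,d\pi_{\mathbf n}\Big\}<\infty.\tag{3.3}
\]

For an integer \(C\ge1\), let \(B_C\) be the event that \(N_\infty(1)=N_\infty(2)=\infty\) and that, for \(\{i,l\}=\{1,2\}\),

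\[
(S_{i,n_i}+C\sqrt{n_i})/n_i\ge(S_{l,n_l}-C\sqrt{n_l})/n_l
\]

whenever \(a_i\) is chosen at counts \(n_1,n_2\ge1\). By Theorem 1 and (3.3), it suffices to show that \(P_\theta(B_C)=0\) for each \(C\).

At time \(t\), define \(A_{i,\pm}\) and \(h_i\) as in Lemma 1 from \(n=N_t(i)\), \(S=S_{i,n}\) and the unused rewards of \(a_i\), with a common \(\gamma\). Given the history \(\mathcal F_t\), the two pairs \(A_{1,\pm}\) and \(A_{2,\pm}\) are independent. On \(B_C\), action \(a_i\) is later chosen at every count \(m\ge N_t(i)\), so

\[
A_{1,+}\ge A_{2,-}\quad\text{and}\quad A_{2,+}\ge A_{1,-}.\tag{3.4}
\]

Suppose that both counts are large and \(S_{1,N_t(1)}\ge0\), so that \(h_1(a)=ah_1(1)\). If \(h_2(1)\ge3\gamma h_1(1)\), Lemma 1 gives, with conditional probability bounded away from 0,
\[
A_{2,+}<-h_2(1)/3\le-\gamma h_1(1)\le A_{1,-}.
\]
Otherwise take \(a=9\gamma^2\) and obtain in the same way
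\[
A_{1,+}<-3\gamma^2h_1(1)<-\gamma h_2(1)\le A_{2,-}.
\]
Either outcome violates (3.4), so \(P_\theta(B_C\mid\mathcal F_t)\le1-c\) at such times, for a constant \(c>0\). On \(B_C\) there are almost surely infinitely many such times, because \(\limsup_n S_{1,n}=\infty\). Lévy's zero-one law now gives \(P_\theta(B_C)=0\).

To prove (ii), note that by (2.1), \(\mu_j(\pi_{\mathbf n})\) is at least \(\mu(\theta_j)-K\int|\mu-\mu(\theta_j)|\,d\Pi^{(j)}_{n_j}\), which tends to \(\mu(\theta_j)\). If \(\ell_\Gamma\) is finite, it is also at least \(\ell_\Gamma+K^{-1}\int(\mu-\ell_\Gamma)\,d\Pi^{(j)}_{n_j}\), which exceeds \(\ell_\Gamma\) by (A1) and (A3). Both bounds involve only the rewards of \(a_j\). Hence there are \(\eta>\ell_\Gamma\) and an event \(B\) of positive probability, determined by these rewards, on which \(\mu_j(\pi_{\mathbf n})\ge\eta\) for all \(\mathbf n\), whatever the other rewards are.

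Choose \(\theta'\) with \(\theta'_j=\theta_j\) and \(\mu(\theta'_i)<\eta\) for \(i\ne j\). By (3.2) applied to \(\theta'\), we have \(P_{\theta'}\{J=j\}\ge P_{\theta'}(B)>0\). So for some \(m\), the event \(\{N_\infty(i)\le m\text{ for all }i\ne j\}\) has positive probability under \(P_{\theta'}\). It involves only the first \(m\) rewards of each \(a_i\), \(i\ne j\). By (A3) it also has positive probability under \(P_\theta\). ∎

**EXAMPLE 1:** Let \(F_u=N(u,1)\), and let \(\Pi\) be multivariate normal with mean \(m_0\) and any positive definite precision matrix \(\Lambda\). Here (1.2) fails unless \(\Lambda\) is diagonal. The posterior mean \(m\) minimizes \((m-m_0)'\Lambda(m-m_0)+\sum_ln_l(m_l-\bar Y_{l,n_l})^2\), where \(\bar Y_{l,0}=0\). It is therefore almost surely bounded in \(\mathbf n\), and

\[
\{\Lambda(m-m_0)\}_l=n_l(\bar Y_{l,n_l}-m_l).\tag{3.5}
\]

Since the posterior variance of \(\Theta_l\) is bounded and at most \(1/n_l\), (3.1) and (3.3) hold. Thus Theorem 2(i) remains true for every \(\theta\). Part (ii) takes the following form: *\(P_\theta\{J=j\}>0\) if and only if \(a_j\) is tried with positive probability.*

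To prove the "if" part, put \(\eta=\theta_j-\frac12\), \(\theta'_j=\theta_j\) and \(\theta'_i=\theta_j-1\) for \(i\neq j\). For large \(M\), there is positive \(P_{\theta'}\)-probability that \(a_j\) is tried and \(|\bar Y_{i,n}|\le M\) for all \(i\ne j\) and all \(n\). This event is independent of the rewards of \(a_j\). So for any \(y>0\) we may also require that \(n(\bar Y_{j,n}-\eta)\ge y\) for all \(n\ge1\).

If another action were then used infinitely often, (3.2) would give a time with \(n_j\ge1\) and \(m_j\le\eta\). Put \(z_j=\eta\) and \(z_i=\bar Y_{i,n_i}\) for \(i\ne j\). By (3.5), \((m-z)'\Lambda(m-m_0)\le0\), which bounds \(m\) independently of \(y\). But (3.5) also gives \(\{\Lambda(m-m_0)\}_j\ge y\), a contradiction for large \(y\). Hence \(P_{\theta'}\{J=j\}>0\), and we pass to \(P_\theta\) as before.

An action may indeed never be tried. Let \(k=2\) and \(\Theta_2=\Theta_1-c+\xi\), with \(\Theta_1\) and \(\xi\) independent standard normal and \(c>HE(\xi-c)^+\). As long as only \(a_1\) has been used, one use of \(a_2\) loses at least \(c\) in expectation relative to the better action, whereas using \(a_1\) forever loses less. So \(a_2\) is never used, and Theorem 2(ii) is false without some restriction on the dependence.

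## 4. THE PROBABILITY OF INCOMPLETE LEARNING

From now on \(f_u(y)=\exp\{uy-\psi(u)\}\), where \(\psi''>0\) and \(\Gamma\), the natural parameter space, is an open interval with left endpoint \(\alpha\ge-\infty\). Thus \(\mu=\psi'\). We assume (1.2) and that each \(\Pi^{(j)}\) has a positive continuous density on \(\Gamma\). Put \(L=\log H\). Let \(I(u,v)=\psi(v)-\psi(u)-(v-u)\mu(u)\) be the Kullback–Leibler information, and define

\[
\rho(v,\lambda)=\inf_{x<\lambda}\frac{I(x,v)}{I(x,\lambda)}\quad(\lambda<v),\qquad\kappa_j(\theta)=\sum_{i:\,\theta_i>\theta_j}\rho(\theta_i,\theta_j).\tag{4.1}
\]

We have \(I(x,v)=\int_x^v(v-u)\psi''(u)\,du\), and \((v-u)/(\lambda-u)\) increases in \(u<\lambda\). So the ratio in (4.1) is at least \((v-x)/(\lambda-x)\), and differentiation shows that it is nondecreasing in \(x\). The infimum is therefore the limit as \(x\downarrow\alpha\). It equals \(I(\alpha+,v)/I(\alpha+,\lambda)\) if these limits are finite. Otherwise, by l'Hôpital's rule, it equals \((v-\alpha)/(\lambda-\alpha)\), read as 1 if \(\alpha=-\infty\). In either case \(\rho\ge1\), and \(\rho\) is continuous and nonincreasing in \(\lambda\).

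One more condition is needed.

(A4) Either \(K=1\), or \(\psi''\) is bounded and \(\mu(\Theta_j)\) has a bounded density under \(\Pi^{(j)}\) for each \(j\).

**THEOREM 3:** *Assume (A4), fix \(\theta\in\Gamma^k\), and take any optimal rule for each \(\beta\). As \(\beta\uparrow1\):*

*(i) If \(\theta_j>\theta_i\) for all \(i\ne j\), then \(N_\infty(i)/L\to1/I(\theta_i,\theta_j)\) in \(P_\theta\)-probability for all \(i\ne j\).*

*(ii) If \(\theta_j\ne\theta_i\) for all \(i\ne j\), then \(P_\theta\{J=j\}=(1-\beta)^{\kappa_j(\theta)+o(1)}\).*

*In particular, if \(\theta_1>\dots>\theta_k\), the best action is used only finitely often with probability \((1-\beta)^{\rho(\theta_1,\theta_2)+o(1)}\).*

Below, \(c\) and \(C\) are positive constants that may change from line to line and do not depend on \(\beta\). We first record some estimates for \(\Pi_n=\Pi_n^{(j)}\). Let \(U'\) be a compact interval in the interior of a compact interval \(U\subset\Gamma\), and suppose that \(\hat\theta=\mu^{-1}(\bar Y_{j,n})\in U'\). Then \(I(\hat\theta,u)\) lies between two positive multiples of \((u-\hat\theta)^2\) on \(U\), and is at least \(c\) off \(U\). The likelihood is proportional to \(e^{-nI(\hat\theta,u)}\), whose prior integral lies in \([cn^{-1/2},1]\). Hence

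\[
e^{-nI(\hat\theta,u)}\le \frac{d\Pi_n}{d\Pi^{(j)}}(u)\le C\sqrt n\,e^{-nI(\hat\theta,u)}.\tag{4.2}
\]

In particular, the density of \(\Pi_n\) on \(U\) is at most \(C\sqrt n\,e^{-cn(u-\hat\theta)^2}\), and

\[
\int\{(\mu(u)-\mu(\hat\theta))^2+\min(1,I(\hat\theta,u))\}\,d\Pi_n\le\frac Cn,\qquad\int_{U^c}(1+\mu^2)\,d\Pi_n\le Ce^{-cn}.\tag{4.3}
\]

For \(v\ge\hat\theta\) in a fixed compact set, (4.2) also gives

\[
cn^{-2}e^{-nI(\hat\theta,v)}\le\int(\mu-\mu(v))^+d\Pi_n\le C\sqrt n\,e^{-nI(\hat\theta,v)},\tag{4.4}
\]

the lower bound coming from the interval \([v,v+c/n]\). The strong law, (4.3) and Pinsker's inequality give (A1) and (A2), with \(\varphi_u(y)=y-\mu(u)\). Condition (A3) is evident.

**LEMMA 2:** *Fix \(\lambda<\lambda_1\) in \(\Gamma\), and consider the inequality*

\[
Q\{u>\lambda_1\}\le\delta\int(\mu(\lambda)-\mu)^+dQ.\tag{4.5}
\]

*(a) For \(\beta\) near 1, every \(Q\) with \(\nu(Q)\le\mu(\lambda)\) satisfies (4.5) with \(\delta=CL/H\).*

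*(b) If \(\lambda_1<\lambda_2<\theta_i\), the \(P_\theta\)-probability that \(\Pi_n^{(i)}\) satisfies (4.5) for some \(n\ge0\) is at most \(C\delta^{\rho(\theta_i,\lambda_2)}\).*

PROOF: (a) Fix \(\lambda_0\in(\lambda,\lambda_1)\) and let \(r=\lceil L/I(\lambda_0,\lambda)\rceil\). Let \(\tau=\infty\) if the first \(r\) rewards average at least \(\mu(\lambda_0)\), and \(\tau=r\) otherwise. By Chernoff's bound, \(E_u\sum_{t<\tau}\beta^t\) is at most \(r+1\) for \(u<\lambda\), and at least \(H/2\) for \(u>\lambda_1\) when \(\beta\) is near 1. By (2.2),

\[
0\ge\tfrac12H\{\mu(\lambda_1)-\mu(\lambda)\}\,Q\{u>\lambda_1\}-(r+1)\int(\mu(\lambda)-\mu)^+dQ.
\]

(b) Put \(\rho=\rho(\theta_i,\lambda_2)\). We claim that \(E_{\theta_i}(f_u/f_v)^\rho\le1\) whenever \(u<v\le\lambda_2\). For \(0\le s\le\rho\), let \(x=\theta_i-s(v-u)\). If \(x\in\Gamma\), then

\[
\log E_{\theta_i}(f_u/f_v)^s=\psi(x)-\psi(\theta_i)+s\{\psi(v)-\psi(u)\}=-I(x,\theta_i)+s\{I(x,v)-I(x,u)\}.
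\]

This is nonpositive: if \(x<v\), because \(s\le\rho(\theta_i,v)\), and if \(x\ge v\), because \(I(x,v)\le I(x,u)\). When \(\alpha\) is finite, \(\psi(x)\to\infty\) as \(x\downarrow\alpha\), so \(x\) cannot reach \(\alpha\) for \(s\le\rho\). The claim follows.

Let \(Q_0\) and \(Q_1\) be the probability measures proportional to \((\mu(\lambda)-\mu)^+d\Pi^{(i)}\) and \(1_{(\lambda_1,\lambda_2)}d\Pi^{(i)}\), and let \(\mathcal L_n(u)=\prod_{t\le n}f_u(Y_{i,t})\). By the claim,

\[
M_n=\iint\{\mathcal L_n(u)/\mathcal L_n(v)\}^\rho\,dQ_0(u)\,dQ_1(v)
\]

is a nonnegative supermartingale with \(M_0=1\). If \(\Pi^{(i)}_n\) satisfies (4.5), then \(\int\mathcal L_n\,dQ_0/\int\mathcal L_n\,dQ_1\ge c/\delta\), and so \(M_n\ge(c/\delta)^\rho\) by Jensen's inequality. The maximal inequality completes the proof. ∎

The next lemma is the main step. It shows that the information an inferior action carries about the others does not prolong its use, to first order.

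**LEMMA 3:** *Assume (A4) and \(\theta_j>\theta_l\) for all \(l\ne j\). Fix \(\epsilon>0\) and let \(n_l^*=\lceil(1+\epsilon)L/I(\theta_l,\theta_j)\rceil\). Then, as \(\beta\uparrow1\),*
\[
P_\theta\{N_\infty(l)\le n_l^*\text{ for all }l\ne j\}\to1.
\]

PROOF: Choose \(\lambda<\theta_j\) close to \(\theta_j\). Then choose compact intervals \(U_l\) with \(\theta_l\) in their interiors, so that \(U_j\) lies strictly to the right of \(\lambda\), the others lie strictly to the left, and

\[
n_l^*I(u,\lambda)\ge(1+\epsilon/2)L\qquad(u\in U_l,\ l\ne j).\tag{4.6}
\]

Let \(U_l'\) be a compact interval in the interior of \(U_l\) with \(\theta_l\) in its own interior, and let \(U=\prod_l U_l\).

Suppose first that \(K=1\). For \(l\ne j\) and \(n=n_l^*\), (4.4) and (4.6) give \(H\int(\mu-\mu(\lambda))^+d\Pi_n^{(l)}\to0\) almost surely, while \(\int(\mu(\lambda)-\mu)^+d\Pi^{(l)}_n\) has a positive limit. Since \(1\le\sum_{t<\tau}\beta^t\le H\), it follows that \(\nu(\Pi_n^{(l)})\le\mu(\lambda)\) for \(\beta\) near 1. By Lemma 2, with probability tending to 1 every index of \(a_j\) exceeds \(\mu(\lambda)\). Then \(a_l\) is never chosen at count \(n_l^*\).

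Now assume the second alternative in (A4). Fix a realization of the rewards on which \(\bar Y_{l,n}\to\mu(\theta_l)\) for each \(l\) and every likelihood function is bounded. Almost all realizations are of this kind. It suffices to prove the following for \(\beta\) near 1: an action \(a_i\), \(i\ne j\), is not optimal at any counts \(\mathbf n^0\) with \(n_i^0=n_i^*\) and \(n_l^0\le n_l^*\) for all \(l\ne j\).

Suppose that this fails along a sequence \(\beta\uparrow1\). Let \(p\) be a nonrandomized optimal rule for \(\pi=\pi_{\mathbf n^0}\) that begins with \(a_i\). From here on, \(P\) and \(E\) refer to the law under which the rewards already observed are fixed, \(\Theta\) has distribution \(\pi\), and later rewards of \(a_l\) are drawn from \(F_{\Theta_l}\). Time restarts at 0, but counts include \(\mathbf n^0\). Constants may depend on the fixed realization, but not on \(\mathbf n^0\).

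By (2.1) and (4.3), the measures \(\pi\) are tight, the integrals \(\int\mu^2(u_l)\,d\pi\) are bounded, and each neighborhood of \(\theta\) has \(\pi\)-mass bounded away from 0. By (4.2), \(d\Pi^{(l)}_{n_l^0}/d\Pi^{(l)}\le C\sqrt L\) for \(l\ne j\).

Let \(\Delta_l(u)=\max_h\mu(u_h)-\mu(u_l)\), and call \(\sum_t\beta^t\Delta_{X_{t+1}}(\Theta)\) the *regret*. The rule \(p\) attains the least expected regret \(R\). As \(\psi''\) is bounded, the rewards are uniformly sub-Gaussian. The upper confidence bound rule with horizon \(n\) then uses \(a_l\) at most \(3+C\Delta_l^{-2}\log n\) times in expectation (Lattimore and Szepesvári (2020), proof of Theorem 7.1). Take \(n=\lceil HL\rceil\) and continue arbitrarily afterwards. The expected regret of this rule at \(u\) is
\[
r_0(u)\le CD(u)+C\sum_l\min(HL\Delta_l,\,L/\Delta_l).
\]
Each nonzero \(\Delta_l\) is a difference of two means, at least one of which does not belong to \(a_j\). The bounded densities in (A4) therefore give

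\[
\int r_0(u)\prod_{l\ne j}d\Pi^{(l)}(u_l)\le CL^2(1+|\mu(u_j)|),\qquad\text{and hence}\qquad R\le L^C.\tag{4.7}
\]

We now construct a rule that does better than \(p\). Put \(b=(\log L)^2\), so that \(L^Ce^{-cb}\to0\) for all \(c\) and \(C\).

*Step 1: A pilot experiment.* Let \(s_0\) be a large constant and \(s_1=\max_{l\ne j}n_l^*\). Write \(n_l\) and \(\hat\theta_l\) for the current count and estimate of \(a_l\). The pilot first raises every count to at least \(s_0\). It then performs rounds \(s=s_0,\dots,s_1\). In round \(s\) it raises \(n_j\) to at least \(s^2\), and then uses each \(a_l\), \(l\ne j\), for as long as

\[
n_l<s\quad\text{and}\quad n_lI(\hat\theta_l,\hat\theta_j)<L-b.\tag{4.8}
\]

Once all counts have reached \(s_0\), the pilot is aborted as soon as some \(\hat\theta_l\) fails to lie in \(U'_l\). By (4.6), it never uses \(a_i\). Let \(G\) be the event that it is completed. On \(G\), its final counts satisfy

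\[
n_j\ge cL^2,\qquad cL\le n_l\le CL,\qquad n_lI(\hat\theta_l,\hat\theta_j)\ge L-b\qquad(l\ne j).\tag{4.9}
\]

After a completed round \(s\), all counts are at least \(cs\). Conditioning on the data at that time and using (2.1) and (4.3), we get

\[
E[1+D(\Theta);\ \Theta\notin U,\ \text{round }s\text{ is completed}]\le Ce^{-cs}.\tag{4.10}
\]

Moreover \(P(G)\ge c\). To see this, fix a small \(\delta>0\). If \(s_0\) is large, the rewards already observed satisfy \(|\sum_{t\le n^0_l}(Y_{l,t}-\mu(\theta_l))|\le\delta\max(s_0,n_l^0)\). Given \(\Theta\), the Hájek–Rényi inequality shows that, with probability at least \(1/2\), the centered sum of the first \(r\) new rewards of each action is at most \(\delta\max(s_0,r)\) in absolute value for all \(r\). With probability at least \(c\), we also have \(|\mu(\Theta_l)-\mu(\theta_l)|\le\delta\) for all \(l\). Every average checked by the pilot is then within \(3\delta\) of \(\mu(\theta_l)\), and \(G\) occurs.

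*Step 2: The rule \(p\) would take almost all the pilot's observations anyway.* Run \(p\) and the pilot on the same rewards. Let \(t_0=\lceil H/L^3\rceil\). For \(n_l^0\le n<s_1^2\), let \(A_{l,n}\) be the event that \(p\) does not observe \(Y_{l,n+1}\) within \(t_0\) periods, and put

\[
w_{l,n}=E[\Delta_l(\Theta);\ A_{l,n},\ \text{the pilot observes }Y_{l,n+1}].
\]

We show that \(\sum_{l,n}w_{l,n}\to0\). Let

\[
q_{l,n}=\int\Big(\mu(u)-\max_{h\ne l}\mu(\Theta_h)\Big)^+d\Pi^{(l)}_n(u).
\]

On \(A_{l,n}\), the regret of \(p\) is at least \((t_0/4)(\mu(\Theta_l)-\max_{h\ne l}\mu(\Theta_h))^+\). This event is determined by the first \(n\) rewards of \(a_l\) and the rewards of the other actions. Conditioning on these and on \((\Theta_h)_{h\ne l}\), we obtain \(R\ge(t_0/4K)E[q_{l,n};A_{l,n}]\). By (4.7),

\[
P\{A_{l,n},\ q_{l,n}\ge e^{b/2}/H\}\le L^Ce^{-b/2}.\tag{4.11}
\]

For fixed \(n\), \(1/q_{l,n}\) is bounded in probability. This is because \(\Theta\) is tight, \(\Pi_n^{(l)}\) has full support, and the law of the first \(n\) rewards of \(a_l\) is at most \(K\) times one of \(n+1\) fixed laws. Hence \(P(A_{l,n})\to0\), and \(w_{l,n}\to0\) by the Schwarz inequality.

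For \(n\ge s_0^2\), the pilot observes \(Y_{l,n+1}\) only after completing round \(\lfloor\sqrt n\rfloor\). By (4.10), the event \(\Theta\notin U\) contributes at most \(Ce^{-c\sqrt n}\) to \(w_{l,n}\).

On \(\{\Theta\in U\}\) we have \(\Delta_j=0\), so let \(l\ne j\). When the pilot decides to observe \(Y_{l,n+1}\), we have \(n_j\ge n^2\). By (4.2), the posterior probability at that moment that \(\Theta_j\in U_j\) and \(n|\Theta_j-\hat\theta_j|>\sqrt b\) is at most \(Ce^{-cb}\). If instead \(\Theta\in U\) and \(n|\Theta_j-\hat\theta_j|\le\sqrt b\), then (4.4) and (4.8) give
\[
q_{l,n}\ge cL^{-2}\exp(-L+b-C\sqrt b)\ge e^{b/2}/H,
\]
and (4.11) applies. Thus \(w_{l,n}\le Ce^{-c\sqrt n}+L^Ce^{-cb}\). There are \(O(L^2)\) terms, so \(\sum w_{l,n}\to0\).

Let \(R_0=O(L^2)\) be the expected undiscounted regret of the pilot. Let \(Z\) be the part of the regret of \(p\) that comes from observations the pilot does not take. Since \(1-\beta^{t_0}=O(L^{-3})\),

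\[
R\ge\beta^{t_0}\Big(R_0-\sum w_{l,n}\Big)+EZ\ge R_0+EZ-o(1).
\]

Consider any rule that first runs the pilot and, on \(G^c\), then *imitates* \(p\): it follows \(p\) from the start, but looks up rewards seen in the pilot without spending a period. Each remaining observation is taken no earlier than under \(p\). If the rule's regret after the pilot on \(G\) is \(Z'\), its total expected regret is therefore at most \(R_0+E[Z;G^c]+E[Z';G]\). As this is at least \(R\),

\[
E[Z;G]\le E[Z';G]+o(1).\tag{4.12}
\]

*Step 3: Little regret remains after the pilot.* Uniformly on \(G\), the posterior expectation of \(H(\mu(\Theta_l)-\mu(\Theta_j))^+\) at the end of the pilot is

\[
O(\sqrt L\,e^b)\ \text{ for all }l\ne j,\qquad o(1)\ \text{ for }l=i.\tag{4.13}
\]

Indeed, by (4.3) and (4.9), the event \(\Theta_j\notin U_j\) contributes at most \(CHe^{-cL^2}\). Given \(\Theta_j\in U_j\), (4.4) yields the bound \(CH\sqrt L\exp\{-n_lI(\hat\theta_l,\Theta_j)\}\). For \(l=i\) this is \(o(1)\) by (4.6). In general it is at most \(C\sqrt L\exp(b+CL|\Theta_j-\hat\theta_j|)\). The posterior integral of \(\exp(CL|\Theta_j-\hat\theta_j|)\) over \(U_j\) is bounded because \(n_j\ge cL^2\).

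Let the *finishing rule* take \(\lceil b^2\rceil\) new rewards from each \(a_l\), \(l\ne j\). If all the new averages are at most \(\mu(\lambda)\), it commits to \(a_j\) forever. Otherwise it starts the upper confidence bound rule. Its expected regret at \(u\) is

\[
r_1(u)\le Cb^2D(u)+H\Delta_j(u)P_u\{\text{commit}\}+r_0(u)P_u\{\text{no commit}\}.
\]

We claim that

\[
r_1\le Cb^2\text{ on }U,\qquad E[r_1(\Theta);\ G,\ \Theta\notin U]\to0.\tag{4.14}
\]

On \(U\) we have \(\Delta_j=0\), \(r_0\le CL\) and \(P_u\{\text{no commit}\}\le ke^{-cb^2}\), which gives the first assertion. For the second, the event \(\Theta_j\notin U_j\) contributes at most \(CHe^{-cL^2}\), since \(r_1\le HD\). On \(\{\Theta_j\in U_j,\ \Theta\notin U\}\) we treat the three terms in turn.

- The first is negligible by (4.10).
- If \(\Delta_j(u)>0\), then some \(u_l\) exceeds \(\min U_j>\lambda\), so \(P_u\{\text{commit}\}\le e^{-cb^2}\). The second term is thus negligible by (4.13).
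- Some \(u_l\), \(l\ne j\), lies outside \(U_l\), so \(\prod_{l\ne j}d\Pi^{(l)}_{n_l}/d\Pi^{(l)}\le L^Ce^{-cL}\) by (4.2) and (4.9). The third term is thus negligible by (4.7).

Using the finishing rule on \(G\) in (4.12), we obtain

\[
E[Z;G]\le Cb^2.\tag{4.15}
\]

*Step 4: Artificial observations replace those of \(a_i\).* Let \(N=\lceil b^3\rceil\), and let \(y\) consist of the next \(N\) rewards of \(a_i\). Let \(\omega\) consist of \((\Theta_l)_{l\ne i}\) and the rewards of the other actions. Write \(Q=\Pi^{(i)}_{n_i^0}\), let \(Q^y\) be its update by \(y\), and let \(M=\int F_u^N\,dQ(u)\), where \(F_u^N\) is the \(N\)-fold product. Put \(d(y)=\|Q^y-Q\|\). By Pinsker's inequality and (4.3),

\[
\int d\,dM=\int\|F_u^N-M\|\,dQ(u)\le2\int\|F_u^N-F^N_{\hat\theta_i}\|\,dQ(u)\le C(N/L)^{1/2}.
\]

Given \(\omega\), the density of \(y\) with respect to \(M\) is \(\int g\,dQ^y/\int g\,dQ\), where \(g\) is integrated over its \(i\)th argument. By (1.2), this is at least \(1/(1+Kd(y))\). Draw \(\tilde y\), independently of everything else, from the distribution proportional to \(dM/(1+Kd)\). By Jensen's inequality the normalizing constant is at least \(1/(1+K\int d\,dM)\). Hence, for every \(\phi\ge0\),

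\[
E\phi(\omega,\tilde y)\le\{1+C(N/L)^{1/2}\}\,E\phi(\omega,y).\tag{4.16}
\]

Let \(T\le\infty\) be the time at which \(p\) completes its \(N\)th new use of \(a_i\). Let \(Z_1\) be the regret of \(p\) from its uses of \(a_i\) up to \(T\). Let \(Z_2\) be its regret up to \(T\) from the other observations not taken by the pilot, measured against \(\max_{l\ne i}\mu(\Theta_l)\) in place of \(\max_l\mu(\Theta_l)\). Then \(Z\ge Z_1+Z_2\) and \(Z_2\ge0\). The event \(G\) is determined by \(\omega\), and \(T\) and \(Z_2\) are functions of \((\omega,y)\).

On \(G\), imitate \(p\) with \(\tilde y\) in place of \(y\), spending no period on \(a_i\), and switch to the finishing rule when \(\tilde y\) is used up. No step is advanced by more than \(N\) periods. The change of benchmark in \(Z_2\) costs at most \(H(\mu(\Theta_i)-\mu(\Theta_j))^+\). By (4.12), (4.13) and (4.14),

\[
E[Z_1+Z_2;G]\le\beta^{-N}E[Z_2(\omega,\tilde y)+Cb^2\beta^{T(\omega,\tilde y)};G]+o(1).
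\]

Apply (4.16) to the right side. Since \(E[Z_2;G]\le Cb^2\) by (4.15), and \(b^2\{(N/L)^{1/2}+N/H\}\to0\), the terms in \(Z_2\) cancel up to \(o(1)\). This leaves

\[
E[Z_1;G]\le Cb^2E[\beta^T;G]+o(1).
\]

But \(p\) begins with \(a_i\), so \(Z_1\ge\Delta_i(\Theta)\max(1,N\beta^T)\), and \(\Delta_i\ge c\) on \(U\). In view of (4.10),

\[
E[Z_1;G]\ge cP(G)+cb^3E[\beta^T;G]-o(1).
\]

As \(b\to\infty\) and \(P(G)\ge c\), the last two displays are contradictory. ∎

PROOF OF THEOREM 3: Fix \(\theta_j<\lambda<\lambda_1\) and \(i\ne j\), and let \(Q_t\) be the \(i\)th marginal of \(\pi_{N_t}\). Suppose that \(\nu(Q_t)>\mu(\lambda)\). Using \(a_i\) until a suitable stopping time and \(a_j\) thereafter shows that

\[
V(\pi_{N_t})\ge H\mu(\theta_j)+\mu(\lambda)-\mu(\theta_j)-H\int|\mu(u_j)-\mu(\theta_j)|\,d\pi_{N_t}.
\]

On \(\{J=j\}\), this is incompatible with (3.1) and (3.2) for large \(t\). Lemma 2(a) and (2.1) therefore show that, for \(\beta\) near 1,

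\[
\text{almost surely on }\{J=j\},\quad\Pi^{(i)}_{N_\infty(i)}\text{ satisfies (4.5) with }\delta=CL/H.\tag{4.17}
\]

In case (i), Lemma 3 gives the upper bound for \(N_\infty(i)\) and shows that \(P_\theta\{J=j\}\to1\). Almost surely \(\int(\mu(\lambda)-\mu)^+d\Pi^{(i)}_n\) is bounded in \(n\). Also \(\Pi_n^{(i)}\{u>\lambda_1\}\) is positive for all \(n\), and by (4.2) it is at least \(\exp\{-nI(\theta_i,\lambda_1)-o(n)\}\). So (4.17) forces \(N_\infty(i)\ge(1-o(1))L/I(\theta_i,\lambda_1)\). Let \(\lambda_1\downarrow\theta_j\).

For (ii), choose \(\theta_j<\lambda<\lambda_1<\lambda_2\) below every \(\theta_i\) that exceeds \(\theta_j\). The events in Lemma 2(b) for different \(i\) are independent under \(P_\theta\). By (4.17),

\[
P_\theta\{J=j\}\le C\prod_{i:\,\theta_i>\theta_j}(L/H)^{\rho(\theta_i,\lambda_2)}.
\]

Letting \(\lambda_2\downarrow\theta_j\) gives the upper bound, for which (A4) was not needed.

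For the lower bound, fix \(x<\theta_j\) and form \(\theta'\) by replacing each \(\theta_i>\theta_j\) by \(x\). The event in Lemma 3 for \(\theta'\) is contained in \(\{J=j\}\), and its \(P_{\theta'}\)-probability tends to 1. It involves only the first \(n^*=\lceil(1+\epsilon)L/I(x,\theta_j)\rceil\) rewards of each altered action. Under \(P_{\theta'}\), the log likelihood ratio of \(\theta\) to \(\theta'\) for these rewards is \(-n^*\sum_{i:\theta_i>\theta_j}I(x,\theta_i)+o(L)\) by the strong law. Hence

\[
\log P_\theta\{J=j\}\ge-(1+\epsilon)L\sum_{i:\,\theta_i>\theta_j}\frac{I(x,\theta_i)}{I(x,\theta_j)}-o(L).
\]

Let \(\epsilon\downarrow0\) and \(x\downarrow\alpha\).

The last assertion of the theorem follows from (ii) and Theorem 2(i), because \(\kappa_j\ge\rho(\theta_1,\theta_j)\ge\rho(\theta_1,\theta_2)=\kappa_2\) for \(j\ge2\). ∎

**EXAMPLE 2:** For normal rewards with variance 1 we have \(\rho\equiv1\). Let the \(\Pi^{(j)}\) be normal, let \(g\) be as in (1.2), and let the means be distinct. The agent settles on the \(r\)th best action with probability \((1-\beta)^{r-1+o(1)}\), however far apart the means are.

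**EXAMPLE 3:** For Bernoulli rewards, \(I(\alpha+,v)=-\log(1-\mu(v))\). Taking the success probability uniform under each \(\Pi^{(j)}\) gives the formula in Section 1. The formula also holds for independent Beta priors. For Poisson rewards with independent gamma priors, \(I(\alpha+,v)=\mu(v)\), so \(\kappa_j=\sum_{i:\theta_i>\theta_j}\mu(\theta_i)/\mu(\theta_j)\).

Theorem 1 plays the part of the index bounds of Brezzi and Lai (2000). The idea of keeping one posterior mean above a fixed level, used in the proof of Theorem 2(ii), is theirs. The two sets of regularity conditions are not nested: (A1) adds consistency in total variation to their (C1), and (A3) replaces their (C2) and (C3). Both (A1) and (A3) hold in their normal and Bernoulli examples.

Rothschild (1974) also argues from the dynamic programming equation, for two Bernoulli actions. The general results of Easley and Kiefer (1988), Aghion, Bolton, Harris and Jullien (1991) and Rosenberg, Solan and Vieille (2010) permit dependence. They are statements under the prior, however, and do not determine what happens at a given \(\theta\), such as a tie of prior probability zero. Banihashem, Hajiaghayi, Shin and Slivkins (2023) prove learning failures for myopic agents with correlated priors. Kaji, Kandori and Yamamoto (2026) prove incomplete learning for optimal rules in a Gaussian regression with a continuum of actions.

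Condition (1.2), with Dirichlet factors, is the assumption of Fudenberg and He (2026a). They show for finitely many outcomes that normalized regret vanishes uniformly as \(\beta\uparrow1\), and they give an example in which unrestricted dependence discourages experimentation. For independent priors, sample sizes asymptotic to \(L/I\) go back to Lai and Robbins (1985) and Chang and Lai (1987). Fudenberg and He (2026b) obtain them for discounted optimal rules with finitely many outcomes, and also discuss the abandonment of the best action after a run of bad luck. What is new in Theorem 3(i) is therefore the dependent case.

Fan and Glynn (2021) found the exponents \(\kappa_j\) in a lower bound for the regret tails of undiscounted rules that attain the Lai–Robbins bound, with a matching upper bound for the KL-UCB rule. The last change of measure above follows theirs, and they noted that the infimum in (4.1) is a limit. The stopping rule in Lemma 2(a) is of the kind used by Russo (2021) for normal rewards. Theorem 3(ii) shows that these exponents govern permanent abandonment by the exact Bayes rule, with or without an index theorem. It does not cover dependent priors when \(\psi''\) is unbounded, nor the correlated normal priors of Example 1.
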